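# Fixed Predictors and the Identification of Protocol Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zhang (2026b) that unlimited data from one observation protocol can leave the predictive value of another undetermined. The original proof differentiates the Gaussian regression formula along a covariance direction that the data cannot detect. We prove the full statement without that calculation, by holding the predictor fixed while the covariance moves. The accuracy of a fixed predictor follows a straight line, and the protocol value lies above this line and touches it at the starting point. The resulting inequality gives non-identification, the derivative formula and an explicit value gap. Its equality case yields a necessary and sufficient condition for identification. The same comparison also replaces the resolvent estimates in Zhang's calibration analysis.

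## 1 Introduction

A benchmark records a target together with the measurements that one protocol collected. Someone planning a new study wants to know how well the target could be predicted from different measurements. Does the distribution of the benchmark settle this?

Classical identification theory says that it does exactly when all latent models compatible with the benchmark give the same answer (Koopmans and Reiersøl, 1950; Rothenberg, 1971). Zhang (2026b) showed that they can disagree, even for a Gaussian trajectory and a linear target. The main result there, Theorem 5, concerns covariance perturbations that preserve the benchmark law. It gives the derivative of the alternative protocol's value along such a perturbation, and concludes that the value is not identified when this derivative is non-zero. The proof writes the explained variance as a product of three varying factors, one of them a matrix inverse, and differentiates the product. We know of no other proof.

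The three factors vary because the optimal predictor is refitted at every covariance. We do not refit it. The mean squared error of a fixed linear predictor is affine in the covariance. If a perturbation changes this error at all, one of its two signs lowers it. The old predictor then beats the old optimum, so the optimum has changed. This proves non-identification before any limit is taken, and the derivative is simply the slope of the fixed predictor's accuracy. The device is the classical envelope argument (Danskin, 1966; Milgrom and Segal, 2002). Our contribution is its application to this problem and the converse that it yields.

Section 2 sets out the model. Section 3 treats identification; the complete proof of the main theorem is in Section 3.3 and uses only Sections 2 and 3.1. Section 4 applies the comparison to calibration. Section 5 covers earlier work, and Sections 6 and 7 assess the simplification and conclude.

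## 2 Model and Protocol Value

### 2.1 Gaussian Trajectories and Observation Protocols

Let $Z=(Z_0,\dots,Z_{p-1})^\top\sim\mathcal N(0,K)$, where $K$ is a correlation matrix. The target is $\Theta=h^\top Z$ with $h\ne0$. The realised protocol $A$ and the alternative protocol $B$ return

$$
Y_A=AZ+\xi_A,\qquad Y_B=BZ+\xi_B .
$$

The noises are centred Gaussian and independent of $Z$, with known covariances $R_A,R_B\succeq0$. We write $\Sigma_B(K)=BKB^\top+R_B$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.2 Protocol Value as Best Attainable Accuracy

**Definition 1 (Protocol value; Zhang, 2026a,b).** When $h^\top Kh>0$, the value of $B$ is

$$
\mathcal I(B;K)=\frac{\operatorname{Var}_K\{\mathbb E_K(\Theta\mid Y_B)\}}{\operatorname{Var}_K(\Theta)} .
$$

We use two textbook facts about regression. First, the conditional mean minimises squared error. Every coefficient vector $\beta$ therefore satisfies

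$$
\mathcal I(B;K)\ \ge\ 1-\frac{\mathbb E_K(\Theta-\beta^\top Y_B)^2}{h^\top Kh}, \tag{1}
$$

with equality exactly when $\beta^\top Y_B$ is the conditional mean. Second, by joint Gaussianity, this happens exactly when the error is uncorrelated with $Y_B$, that is, when

$$
\Sigma_B(K)\,\beta=BKh . \tag{2}
$$

These normal equations always have a solution. Where $\Sigma_B(K)$ is invertible, Cramer's rule shows that the solution, and hence $\mathcal I(B;K)$, is a rational function of $K$ with non-vanishing denominator. In particular, the value is differentiable there.

## 3 Identification by a Fixed Predictor

### 3.1 Observational Equivalence

The benchmark vector $(Y_A,\Theta)$ is centred Gaussian, with covariance blocks $AKA^\top+R_A$, $AKh$ and $h^\top Kh$. Two correlation matrices therefore give the same benchmark law if and only if their difference is invisible in the following sense.

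**Definition 2 (Invisible direction; Zhang, 2026b).** The space $\mathcal D(A,h)$ of *invisible directions* consists of the symmetric matrices $\Delta$ with zero diagonal such that

$$
A\Delta A^\top=0,\qquad A\Delta h=0,\qquad h^\top\Delta h=0 .
$$

The value of $B$ is *identified* at $K_0$ if it is the same for all matrices in the model class that share the benchmark law of $K_0$. It is *locally identified* if this holds within some neighbourhood of $K_0$.

### 3.2 The Four-Point Counterexample

The mechanism can already be seen in Zhang's smallest stationary example.

**Theorem 3 (Stationary threshold; Zhang, 2026b, Theorem 3).** *Let $p\ge2$ and $K_{jk}=\rho(|j-k|)$ with $\rho(0)=1$. Let $\Theta$ be the average of the coordinates, and let $A$ observe $Z_0$ with known noise variance.*

*(i) If $p\le3$, the benchmark covariance determines $\rho$.*

*(ii) If $p\ge4$, the stationary invisible directions form a space of dimension $p-3$. For $p=4$ it is spanned by the lag vector $\delta=(0,1,-2,1)$.*

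*(iii) Let $p=4$ and $K\succ0$. For small $\varepsilon>0$, the lag vectors $\rho\pm\varepsilon\delta$ define correlation matrices $K_\pm$ with the same benchmark law. If $B$ observes $(Z_1,Z_2)$ with $R_B=\nu_B^2I_2$, $\nu_B^2\ge0$, then*

$$
\mathcal I(B;K_\pm)=\frac{2b^2}{\{1+\nu_B^2+\rho(1)\pm\varepsilon\}\operatorname{Var}(\Theta)},
\qquad b=\frac{1+2\rho(1)+\rho(2)}4 .
$$

*These values differ whenever $b\ne0$.*

*Proof idea.* Invisibility places two linear conditions on the $p-1$ lags. For $p=4$, only the sum of the two alternative measurements $Y_1,Y_2$ is informative. The perturbation changes the variance of this sum and preserves its covariance with the target. Appendix A has the details.

Consider any fixed predictor $c(Y_1+Y_2)$ in this example. Moving the lags by $\varepsilon\delta$ adds exactly $2c^2\varepsilon$ to its mean squared error. If the optimal $c$ is non-zero, a negative $\varepsilon$ must therefore raise the value. This reasoning uses neither stationarity nor the closed form.

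### 3.3 General Invisible Directions

Let $\beta$ solve (2) at $K_0$, and put

$$
u=h-B^\top\beta,\qquad v=h^\top K_0h .
$$

The vector $u$ holds the weights that the prediction error places on the latent trajectory.

**Theorem 4 (Non-identification; Zhang, 2026b, Theorem 5).** *Let $K_0\succ0$ be a correlation matrix, let $0\ne\Delta\in\mathcal D(A,h)$, and put $K_\varepsilon=K_0+\varepsilon\Delta$.*

*(i) For small $|\varepsilon|$, $K_\varepsilon$ is a correlation matrix with the same benchmark law as $K_0$.*

*(ii) Suppose that $\Sigma_B(K_0)\succ0$, with inverse $W$. Then $\varepsilon\mapsto\mathcal I(B;K_\varepsilon)$ has derivative at zero*

$$
D_B(\Delta;K_0)=-\frac{u^\top\Delta u}{v}
=\frac{2h^\top\Delta B^\top WBK_0h-h^\top K_0B^\top W(B\Delta B^\top)WBK_0h}{h^\top K_0h}. \tag{3}
$$

*(iii) If this derivative is non-zero, then $\mathcal I(B;K_\varepsilon)\ne\mathcal I(B;K_{-\varepsilon})$ for every sufficiently small $\varepsilon>0$. The value of $B$ is then not locally identified at $K_0$.*

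*Proof.* Part (i) holds because positive definiteness is an open condition and $\Delta$ is invisible. In particular, the target variance stays equal to $v$.

Keep the predictor $\beta^\top Y_B$, which is optimal at $\varepsilon=0$. Its error is $u^\top Z-\beta^\top\xi_B$, so replacing $K_0$ by $K_\varepsilon$ adds exactly $\varepsilon\,u^\top\Delta u$ to its mean squared error. By (1),

$$
\boxed{\ \mathcal I(B;K_\varepsilon)\ \ge\ \mathcal I(B;K_0)-\varepsilon\,\frac{u^\top\Delta u}{v}\ } \tag{4}
$$

The right side is a line that touches the differentiable left side from below at $\varepsilon=0$, so it is the tangent there. This proves (ii); the long form in (3) is the short form written out with $u=h-B^\top WBK_0h$ and $h^\top\Delta h=0$. If the tangent has non-zero slope, the values at $\varepsilon$ and $-\varepsilon$ lie on opposite sides of $\mathcal I(B;K_0)$ for all small $\varepsilon>0$. This proves (iii). ∎

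Inequality (4) needs neither a small step nor an invertible $\Sigma_B$. It holds whenever $K_\varepsilon$ is a correlation matrix, in particular for $|\varepsilon|\le\lambda_{\min}(K_0)/\|\Delta\|$. Choosing the favourable endpoint shows that the benchmark law is compatible with two values at least

$$
\frac{\lambda_{\min}(K_0)}{\|\Delta\|}\cdot\frac{|u^\top\Delta u|}{v} \tag{5}
$$

apart.

### 3.4 An Exact Identification Criterion

Zhang (2026b, Section 3.5) gives a necessary derivative condition and a sufficient row-space condition for identification, and notes that neither need be a characterisation. The equality case of (4) supplies one. To include restrictions such as stationarity, let the model class be the set of correlation matrices in $K_0+\mathcal T$, where $\mathcal T$ is a linear space of symmetric matrices.

**Proposition 5 (Exact criterion).** *For a correlation matrix $K_0\succ0$ and any protocol $B$, the following are equivalent.*

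*(a) The value of $B$ is identified at $K_0$.*

*(b) The value of $B$ is locally identified at $K_0$.*

*(c) Every $\Delta\in\mathcal D(A,h)\cap\mathcal T$ satisfies $u^\top\Delta u=0$ and $B\Delta u=0$.*

*Proof.* Equality holds in (4) exactly when $\beta$ also solves (2) at $K_\varepsilon$. Subtracting (2) at $K_0$ reduces this condition to $\varepsilon B\Delta u=0$.

Under (c), inequality (4) is therefore an equality with slope zero along every invisible direction in $\mathcal T$. Every compatible matrix lies along such a direction, so (a) follows. Clearly (a) implies (b). Under (b), the left side of (4) is constant for small $\varepsilon$ of both signs, which forces $u^\top\Delta u=0$. Then (4) is an equality for these $\varepsilon$, so $B\Delta u=0$. ∎

Thus the value can be identified only if a single predictor is optimal under every compatible covariance. The second condition in (c) cannot be dropped.

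**Example 6 (A failure that the derivative misses).** Take $p=3$, $K_0=I_3$ and $h=\frac13(1,1,1)^\top$. Let $A$ observe $Z_0$ and let $B$ observe $(Z_0,Z_1)$, both without noise. Invisibility requires $\Delta_{01}+\Delta_{02}=0$ and $\Delta_{12}=0$, so $\mathcal D(A,h)$ is spanned by

$$
\Delta=\begin{pmatrix}0&1&-1\\1&0&0\\-1&0&0\end{pmatrix}.
$$

Here $u=(0,0,\frac13)^\top$, so the derivative vanishes on the whole invisible space. However, $B\Delta u=(-\frac13,0)^\top$, and the value is not identified. Indeed, for $\varepsilon^2<\frac12$,

$$
\mathcal I(B;K_\varepsilon)=1-\tfrac13\operatorname{Var}_{K_\varepsilon}(Z_2\mid Z_0,Z_1)=\frac23+\frac{\varepsilon^2}{3(1-\varepsilon^2)} .
$$

## 4 Finite Calibration

Suppose now that $K$ is estimated by a correlation matrix $\widehat K$. Zhang's uniform stability theorem (2026b, Theorem 10) rests on a perturbation bound for

$$
Q_B(K)=\operatorname{Cov}_K\{\mathbb E_K(Z\mid Y_B)\},
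$$

which is proved there by resolvent estimates. Two fixed predictors give such a bound directly.

**Proposition 7 (Stability of the explained covariance).** *Put $e=\|\widehat K-K\|$. Suppose that $\|K\|,\|\widehat K\|\le\kappa$, $\|B\|^2\le a$, $\Sigma_B(K)\succeq\lambda I$ with $\lambda>0$, and $ae\le\lambda/2$. Then*

$$
\|Q_B(\widehat K)-Q_B(K)\|\le s(2+s)\,e,\qquad s=\sqrt{2\kappa a/\lambda}.
$$

*Proof idea.* Evaluate the predictor fitted to each covariance under the other covariance. This bounds the change in optimal risk from both sides. Appendix B gives the proof and deduces the uniform bound on protocol values.

The constant grows linearly in $\kappa a/\lambda$, whereas the resolvent constant in Zhang (2026b, Appendix B.2) grows quadratically.

## 5 Related Work

Two lines of work bear on this paper. One supplies the question and the other the method.

### 5.1 Identification from Incomplete Measurements

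Zhang (2026a) computes the value of a protocol when the latent covariance is known. Zhang (2026b) poses the identification problem, introduces invisible directions and proves the results restated here as Theorems 3 and 4. The short form of (3), the gap (5) and Proposition 5 do not appear there.

G'Sell, Shen-Orr and Tibshirani (2013) study covariance matrices in which some pairs of variables are never observed together. They use semidefinite programming to bound imputed values over the convex set of compatible matrices. Their predictors use measurements that were collected, whereas the predictor here may use measurements absent from the benchmark.

### 5.2 Envelope Arguments and Concavity of Risk

Differentiating an optimal value with the optimiser held fixed is the envelope theorem (Danskin, 1966). Our tangent step is the argument by which Milgrom and Segal (2002) obtain the envelope formula at any point of differentiability. We have written it out, so no envelope theorem is assumed.

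Inequality (4) expresses the familiar concavity of a minimum of affine functions. Matrix theory uses this principle through the extremal description of the Schur complement (Anderson and Trapp, 1975; Li and Mathias, 2000). A counterpart in estimation theory is the concavity of the minimum mean squared error in the input law (Guo et al., 2011).

## 6 Discussion

Zhang's proof of the main theorem is itself short. Ours shares its routine first and last steps: invisibility preserves the benchmark law, and a non-zero derivative separates nearby values. The saving lies in the substantive step between them. The explicit value formula, the derivative of a matrix inverse and the three-factor product rule are replaced by the variance of one fixed linear combination.

The replacement also explains the result. The two-term numerator in (3) is the rate at which the current predictor's error falls. Non-identification follows from (4) alone, and differentiability enters only to name the slope and to compare $K_\varepsilon$ with $K_{-\varepsilon}$. Because (4) holds along the whole admissible segment, it also gives the gap (5) and the converse, which a derivative at one point cannot give.

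The identification argument concerns linear targets. For a nonlinear aggregate, invisible directions need not preserve the benchmark law, and we add nothing to Zhang's permutation construction for that case.

## 7 Conclusion

The value of an undeployed protocol is undetermined whenever a covariance change that the benchmark cannot detect alters the error of the currently optimal predictor. In the linear-Gaussian model at a positive-definite covariance, the value is determined exactly when every such change preserves both the error and the optimality of that predictor.

## Appendix A. Proof for the Stationary Counterexample

We prove Theorem 3 for completeness. The dimension count follows Zhang (2026b).

Let $\Delta_{jk}=\delta(|j-k|)$ with $\delta(0)=0$. Then $A\Delta A^\top=0$, and

$$
p\,A\Delta h=\sum_{l=1}^{p-1}\delta(l),\qquad
p^2\,h^\top\Delta h=2\sum_{l=1}^{p-1}(p-l)\,\delta(l).
$$

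Invisibility is therefore equivalent to $\sum_l\delta(l)=\sum_l l\,\delta(l)=0$. For $p=2$ this forces $\delta=0$. For $p\ge3$ the two equations determine $\delta(1)$ and $\delta(2)$ uniquely from the other $p-3$ lags, which are free. Taking $p=4$ and $\delta(3)=1$ gives $(0,1,-2,1)$. This proves (i) and (ii).

For (iii), Theorem 4(i) shows that $K_\pm$ are correlation matrices with a common benchmark law. Each row of $\Delta$ is a cyclic shift of $(0,1,-2,1)$, so $\Delta h=0$. Hence $\operatorname{Cov}(Y_1,\Theta)=\operatorname{Cov}(Y_2,\Theta)=b$ under both matrices.

The difference $Y_1-Y_2$ is uncorrelated with the pair $(Y_1+Y_2,\Theta)$, and so is independent of it. The value is thus the squared correlation of $\Theta$ with $Y_1+Y_2$:

$$
\mathcal I(B;K_\pm)=\frac{(2b)^2}{2\{1+\nu_B^2+\rho(1)\pm\varepsilon\}\operatorname{Var}(\Theta)} .\qquad ∎
$$

## Appendix B. Proofs for Calibration

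### B.1 Explained Covariance

We prove Proposition 7. Put $E=\widehat K-K$ and fix a unit vector $x$. The least mean squared error for predicting $x^\top Z$ from $Y_B$ is $M(K)=x^\top\{K-Q_B(K)\}x$.

Let $\beta$ and $\hat\beta$ be the optimal coefficients for this target under $K$ and $\widehat K$. Put $u=x-B^\top\beta$ and $\hat u=x-B^\top\hat\beta$. Using each predictor under the other covariance gives

$$
\hat u^\top E\hat u\ \le\ M(\widehat K)-M(K)\ \le\ u^\top Eu .
$$

Consequently $x^\top\{Q_B(\widehat K)-Q_B(K)\}x$ lies between the two numbers

$$
x^\top Ex-w^\top Ew=(x-w)^\top E(x+w),\qquad w\in\{u,\hat u\}.
$$

Both measurement covariances dominate $(\lambda/2)I$, and each optimal predictor has variance at most $\kappa$ under its own model. Hence $\|\beta\|^2,\|\hat\beta\|^2\le2\kappa/\lambda$. It follows that $\|x-w\|\le s$ and $\|x+w\|\le2+s$. Both numbers are therefore at most $s(2+s)e$ in absolute value, and taking the supremum over $x$ completes the proof. ∎

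### B.2 Uniform Value Error

The passage to protocol values follows Zhang (2026b, Appendix B.3). Consider the target $\sum_j\omega_jg(Z_j)$, where the weights are non-negative and sum to one, and $g$ is square-integrable under the standard normal law. Let $C_g(r)$ be the covariance of $g(U)$ and $g(U')$ for a standard bivariate normal pair with correlation $r$. The value identity of Zhang (2026a; 2026b, Proposition 2), which we use only here, states that $\mathcal I_g=F/V$, where

$$
F=\sum_{j,k}\omega_j\omega_kC_g\{Q_B(K)_{jk}\},\qquad V=\sum_{j,k}\omega_j\omega_kC_g(K_{jk}).
$$

Hats denote the same quantities at $\widehat K$. Assume the hypotheses of Proposition 7, that $V\ge v_0>0$, and that $|C_g(r)-C_g(r')|\le L|r-r'|^\gamma$ at the arguments involved. With $L_Q=s(2+s)$,

$$
|\widehat F-F|\le L(L_Qe)^\gamma,\qquad |\widehat V-V|\le Le^\gamma .
$$

If $Le^\gamma<v_0$, then $\widehat V>0$ and $\widehat{\mathcal I}_g\in[0,1]$. Therefore

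$$
|\widehat{\mathcal I}_g-\mathcal I_g|
=\frac{|(\widehat F-F)-\widehat{\mathcal I}_g(\widehat V-V)|}{V}
\le\frac{L(1+L_Q^\gamma)}{v_0}\,e^\gamma .
$$

The constant is common to all protocols satisfying the bounds $a$ and $\lambda$, so this is the uniform inequality of Zhang's Theorem 10.
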